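# A Complete Class of Policies for Bandits with Unknown Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the order and size of the reward moments are unknown, a bandit policy must trade worst-case regret against regret on fixed instances. This tradeoff is known up to slowly varying factors, for moment orders at most two. We determine the whole risk of a policy, at every accuracy and horizon, for arbitrary tail classes with finite means.

Our policy takes only an exploration schedule. Given any competing policy, we read a schedule off its behavior on one noiseless instance. With this schedule, our policy makes at most a constant times as many worst-case mistakes as the competitor makes under noise larger by a constant factor. This holds simultaneously for all horizons, accuracies and sign-invariant tail classes, with universal constants. For one-sided classes the ratio is $O(\log T/\log\log T)$, and this order is sharp. We also obtain the regret frontier of every sign-invariant class up to constants. For rewards with $L^p$ norm at most $\sigma$, the worst-case regret is

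$$O\big(\sigma K^{1-\rho}T^\rho+\sigma K^{\rho(1-1/p)}T^{1-\rho(1-1/p)}\big)$$

for all $p\in(1,\infty]$ at once, while the regret on each fixed instance is $O(T^\rho)$.

## 1 Introduction

In a heavy-tailed bandit, each of $K$ arms satisfies $\mathbb E|X|^p\le u$ for some $p\in(1,2]$. Put $\gamma=1-1/p$. A learner who knows $p$ and $u$ can attain regret of order $u^{1/p}K^\gamma T^{1-\gamma}$ (Bubeck et al., 2013; Wei and Srivastava, 2021). A learner who does not know them cannot (Genalti et al., 2024).

Two recent papers quantify the loss. The ForceMoM policy of Dewasurendra (2026) has regret $O(T^\rho)$ on fixed instances. Its worst-case regret is at most a constant times

$$u^{1/p}\big\{K\log(eK)+K^{1-\rho}T^\rho+K^{\rho\gamma}T^{1-\rho\gamma}(\log(2K)+\omega_T)^\gamma\big\},\tag{1}$$

where $\omega_T\to\infty$ arbitrarily slowly. Genalti and Metelli (2026) obtain the same frontier up to logarithms. In both papers the exponents meet a lower bound of Genalti and Metelli (2025). Dewasurendra leaves the removal of the slowly varying factor open.

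These results describe a policy by two rates. Policies with the same two rates can still behave very differently at intermediate signal-to-noise ratios, under light tails, or under tails with no moment above the first. Each such regime could bring a new tradeoff. How many tradeoffs are there?

We show that, up to constants, there is only one: how often to pull an arm that has looked worse on every draw. Suppose a policy pulls such an arm about $n(t)$ times by round $t$. Count its pulls of arms whose gap is at least $\Delta$. For any sign-invariant class of noise laws, the best possible count is governed by

$$\boxed{\ \min\{T,Kn(T)\}\;+\;\sum_{t=1}^Te^{-b\,n(t)}\;+\;Km\log\Big(1+\frac{T}{Km}\Big)\ }\tag{2}$$

Here $b$ is the rate at which a good arm reveals rare large rewards, and $m$ is the sample size needed to estimate a mean to accuracy about $\Delta$. Every policy pays (2). One policy attains it for all classes and all $\Delta$ at once, up to constant rescalings of the schedule and the noise.

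**Algorithmic idea.** We use an optimistic index with no confidence radius. An upper quantile of block means rarely falls far below the true mean, unless the blocks are too short to contain the rare gains. Maximizing over the number of blocks selects the right block length for each tail and each gap. A mean with its lowest observations deleted serves as a floor, so that a late catastrophic loss does not remove the best arm.

Table 1: Guarantees under unknown scale. Sign-invariance is a property of the class. Its laws may be arbitrarily skewed.

| Method | Tail classes | Quantity matched | Slack |
|---|---|---|---|
| Genalti and Metelli (2026) | $L^p$, $p\le2$ | two regret rates | logarithmic |
| Dewasurendra (2026) | $L^p$, $p\le2$ | two regret rates | $(\log K+\omega_T)^\gamma$ |
| Theorem 8 | all sign-invariant | regret frontier | constants |
| Theorem 6 | all sign-invariant | mistakes at every accuracy | constants |
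| Theorem 6 | all | mistakes at every accuracy | $\log T/\log\log T$, sharp |

**Contributions.**

- We prove a complete class theorem. Every policy is dominated, up to universal constants, by a member of one explicit family, on all sign-invariant tail classes and at all horizons (Theorem 6).
- We find the exact order of the loss when sign-invariance is dropped (Theorem 6 and Proposition 7).
- We compute the regret frontier of every sign-invariant class (Theorem 8). For moment classes, this removes $\omega_T$ and both $\log K$ factors from (1) and extends the bound to all $p\in(1,\infty]$ (Corollary 9).

## 2 Setting and Comparison Criteria

Arm $i\in\{1,\dots,K\}$, with $K\ge2$, produces i.i.d. integrable rewards $X_i$, independently of the other arms. Its mean is $\mu_i$, its gap is $\Delta_i=\max_j\mu_j-\mu_i$, and its noise is $Z_i=X_i-\mu_i$. A policy $\pi$, possibly randomized, pulls arm $I_t$ at round $t$. Let $N_i(T)$ count the pulls of arm $i$. On an instance $\nu$, the expected number of $\Delta$-mistakes and the regret are

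$$M_T(\pi,\nu,\Delta)=\sum_{i:\Delta_i\ge\Delta}\mathbb EN_i(T),\qquad R_T(\pi,\nu)=\sum_i\Delta_i\mathbb EN_i(T)=\int_0^\infty M_T(\pi,\nu,\Delta)\,d\Delta .$$

The letters $c,C$ denote positive universal constants.

For centered integrable variables, write $Z'\preceq Z$ if $\mathbb E\phi(Z')\le\mathbb E\phi(Z)$ for every convex $\phi$. Equivalently (Shaked and Shanthikumar, 2007, Section 3.A),

$$\mathbb E(\pm Z'-\tau)_+\le\mathbb E(\pm Z-\tau)_+\quad\text{for both signs and all }\tau\ge0.\tag{3}$$

By Jensen's inequality, conditional expectations of $Z$ and multiples $\lambda Z$ with $0\le\lambda\le1$ are $\preceq Z$.

A *tail class* $\mathcal Z$ is a nonempty set of centered integrable laws that is closed downward under $\preceq$. It is *sign-invariant* if $\mathcal Z=-\mathcal Z$. The centered laws in any $L^p$ or Orlicz ball form a sign-invariant tail class. So do the laws below $Z$ or $-Z$, for any single $Z$.

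The *risk* of a policy is

$$\mathcal M_\pi(T,\mathcal Z)=\sup\{M_T(\pi,\nu,\Delta):\ \Delta>0,\ Z_i/\Delta\in\mathcal Z\text{ for all }i\}.$$

The supremum over $\Delta$ expresses that the scale is unknown. Dilating $\mathcal Z$ changes the ratio of noise to accuracy.

Let $\nu^\circ$ be the instance in which arm 1 always pays 1 and all other arms always pay 0. The *exploration profile* of $\pi$ is the nondecreasing function

$$n_\pi(t)=1+\frac{R_t(\pi,\nu^\circ)}{K-1}.$$

Three numbers describe a centered integrable variable $Y$. Call a measurable $g:\mathbb R\to[0,1]$ *feasible* if $\mathbb E[(Y+1)g(Y)]\le0$, and set

$$\begin{aligned}
e^{-b(Y)}&=\sup\{\mathbb Eg(Y):g\text{ feasible}\},\\
m(Y)&=\inf\{w>0:\mathbb E\min(Y^2/w,|Y|)\le1\},\\
d(Y)&=\inf\{w>0:\mathbb E(-Y-w)_+\le1\}.
\end{aligned}$$

Thus $e^{-b}$ is the largest share of the law that has conditional mean at most $-1$. The number $d$ measures the left tail. For a set of laws, $b$ denotes the infimum over the set, and $m$ and $d$ denote the suprema.

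**Lemma 1 (Tail numbers).** *For every centered integrable $Y$:*

1. *$b(Y)>0$ and $m(Y)<\infty$.*
2. *$\Pr\{Y\le-1\}\le e^{-b(Y)}$ and $\mathbb E(Y-1/b(Y))_+\le1$.*
3. *$d(Y)\le\min\{m(Y),1/b(-Y)\}$.*
4. *For $\lambda\ge1$, $m(Y/\lambda)\le m(Y)/\lambda^2$ and $e^{b(Y/\lambda)}\ge1+\lambda b(Y)$.*
5. *The average $\bar Y_w$ of $w\ge m(Y)$ independent copies satisfies $\mathbb E(\bar Y_w)_+\le3/2$.*

The proof is in Appendix A. We write $\Lambda_T(x)=x\log(1+T/x)$, extended by continuity to $[0,\infty]$. This function is increasing, and $\min\{T,x\}\le2\Lambda_T(x)$. We also write $\lambda_T=\log(e+T/K)$.

## 3 A Parameter-Free Optimistic Index

A *schedule* is a nondecreasing function $n:\mathbb N\to[2048,\infty)$. For $s\in\{1,2,4,\dots\}$, *batch $s$* of an arm consists of its rewards numbered $s,\dots,2s-1$. We compute two kinds of statistics from a batch.

- For a power of two $q\le s$, cut the batch into $q$ blocks of equal length. Let $Q_q$ be the $\lceil q/32\rceil$th largest block mean.
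- For an integer $0\le k\le s/2$, let $W_k$ be the mean of the batch after its $k$ smallest values are deleted.

For $s\ge n(t)$, put

$$L=2048\log\Big(e+\frac t{Ks}\Big),\qquad \ell=\log\frac{e(s+t/K)}{n(t)},\qquad k=\min\{s/2,\lceil48\ell\rceil\}.$$

The index of the batch at round $t$ is

$$U(s,t)=\max\Big\{W_k,\ \max_{q\le\min\{s,L\}}Q_q\Big\}.$$

The quantile-and-trim policy $\mathrm{QT}_n$ acts as follows at round $t$. If some arm has no completed batch of size at least $n(t)$, it pulls such an arm. Otherwise it pulls the arm whose latest completed batch has the largest index. Ties go to the smallest arm number.

The policy needs no horizon and no tail information. Its index commutes with increasing affine maps of the rewards.

### 3.1 Two deviation bounds

In this subsection the rewards are copies of a centered variable $Y$. We fix numbers $0\le b\le b(Y)$, $m\ge m(Y)$ and $d\ge d(Y)$, with $m,d$ finite.

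We use the following theorem of Feige (2006). If $\xi_1,\dots,\xi_w$ are independent and nonnegative with means at most one, then $\Pr\{\sum_j\xi_j<\sum_j\mathbb E\xi_j+1\}\ge1/13$.

**Lemma 2 (Underestimation).** *For every $t$,*

$$\Pr\{U(s,t)<-3\text{ for some batch }s\ge n(t)\}\le Ce^{-bn(t)/1024}+C\min\Big\{1,\frac{K(n(t)+m)}t\Big\}^2 .$$

*Proof.* Write $n=n(t)$. We may assume $bn\ge2$, since otherwise the claim is trivial. Fix a batch $s\ge n$.

*Quantiles.* Consider a block of length $w\ge1/b$. By Lemma 1(2), the nonnegative variables $\xi_j=(w-\min\{Y_j,w\})/(w+1)$ have means at most one. With probability at least $1/13$ their sum is below $w+1$, and then $\sum_jY_j>-2w-1\ge-3w$. Hoeffding's inequality therefore gives

$$\Pr\{Q_q<-3\}\le e^{-2q(1/13-1/32)^2}\le e^{-q/256}\qquad\text{if }s/q\ge1/b .$$

We choose $q$ in three cases.

- If $b<2$, take the largest power of two $q\le\min\{L,bs/2\}$ and apply the last display.
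- If $b\ge2$ and $L<s$, take the largest power of two $q\le L$ and apply the last display.
- If $b\ge2$ and $L\ge s$, take $q=s$. Then $Q_s<-3$ requires at least $31s/32$ rewards below $-1$. By Lemma 1(2), this has probability at most $2^se^{-31bs/32}\le e^{-bs/2}$.

Since $e^{-L/512}\le(Ks/t)^4$, every case gives

$$\Pr\{U(s,t)<-3\}\le e^{-bs/1024}+(Ks/t)^4.\tag{4}$$

*Trimmed mean.* Now put $w=m+4s/k$. Then $\mathbb E\min(Y^2/w,|Y|)\le1$, so $\Pr\{|Y|>w\}\le1/w\le k/(4s)$. By the exponential Markov inequality, more than $k$ rewards lie below $-w$ with probability at most $e^{-k+(e-1)k/4}\le e^{-k/2}$.

Outside this event, $W_k$ is at least the mean of the whole batch clipped to $[-w,w]$. A clipped reward has mean at least $-1$ and second moment at most $w$. By Bernstein's inequality, the clipped mean is below $-3$ with probability at most $e^{-s/(2w)}\le e^{-s/(4m)}+e^{-k/16}$.

We have $e^{-k/16}\le e^{-s/32}+e^{-3\ell}$ and $e^{-3\ell}\le(n/s)(Kn/t)^2$. With $B=32(1+m)$, it follows that

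$$\Pr\{U(s,t)<-3\}\le2(n/s)(Kn/t)^2+3e^{-s/B}.\tag{5}$$

*Summation.* Combine (4) and (5) using $\min\{x+x',y+y'\}\le x+y+\sqrt{x'y'}$. The probability for batch $s$ is at most

$$e^{-bs/1024}+2(n/s)(Kn/t)^2+2(Ks/t)^2e^{-s/(2B)}.$$

Over powers of two $s\ge n$, these terms sum to at most $Ce^{-bn/1024}$, $4(Kn/t)^2$ and $C(KB/t)^2$, respectively. Since $B\le32(n+m)$ and probabilities are at most one, the lemma follows. □

Let $\kappa=2^{13}$. Call batch $s$ *inflated* if either of the following holds:

- $Q_q\ge\kappa-3$ for some $q$ with $qm\le s$;
- $W_k\ge\kappa-3$ for some $k\le s/2$ with $kd\le s$.

This event does not depend on $t$.

**Lemma 3 (Overestimation).** *A batch of size $s\ge m$ is inflated with probability at most $1/8$.*

*Proof.* By Lemma 1(5) and Markov's inequality, a block of length at least $m$ has mean at least $\kappa-3$ with probability at most $\varepsilon=1.5/(\kappa-3)$. Put $\eta=32e\varepsilon<0.016$ and $j=\lceil q/32\rceil$. If $qm\le s$, then

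$$\Pr\{Q_q\ge\kappa-3\}\le\binom qj\varepsilon^j\le\eta^j.$$

The sum over $q$ is at most $6\eta+\eta^2+\eta^4+\cdots\le7\eta<0.112$.

Next, raise every reward below $-d$ to $-d$. Deleting the $k$ smallest values then increases the sum by at most $kd$. Hence, simultaneously for all $k\le s/2$ with $kd\le s$,

$$W_k\le2\Big\{(\bar Y_s)_++\frac1s\sum_j(-Y_j-d)_++1\Big\}.$$

The right side has mean at most 7. It reaches $\kappa-3$ with probability below $0.001$. □

## 4 A Finite-Time Mistake Bound

A constant probability of overestimation is enough. An inflated batch is replaced after a proportional number of pulls, so its cost can be charged to pulls already made. This avoids a union bound over arms.

**Theorem 4 (Mistakes at every accuracy).** *Let $n$ be any schedule and let $\Delta>0$. Let $b,m,d$ be the numbers of any set of laws that contains $\kappa Z_i/\Delta$ for every arm $i$. For all $T$,*

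$$M_T(\mathrm{QT}_n,\nu,\Delta)\le C\Big\{Kn(T)+\sum_{t=1}^Te^{-bn(t)/1024}+\Lambda_T(Km)+D_T\Big\},\tag{6}$$

*where*

$$D_T=\min\big\{\#\{t\le T:n(t)<d\},\ Kd\log(e+d)\big\}\le\min\{T,Km\lambda_T\}.\tag{7}$$

*If the set is sign-invariant, $D_T$ can be omitted from (6).*

*Proof.* If $Km\ge T$, all claims are trivial. Assume $Km<T$. The inequality in (7) then follows from $d\le m<T/K$.

The index of arm $i$ equals $\mu_i+(\Delta/\kappa)U$, where $U$ is computed from copies of $\kappa Z_i/\Delta$. We work with these normalized indices.

*Choice of thresholds.* Let $S=\max\{1024\,n(T),\ 2048\,m\log(e+T/(Km))\}$. We run the argument with either of two choices.

- (A) Take $t_0=\#\{t\le T:n(t)<d\}$, and let $s_0$ be the least power of two that is at least $S$.
- (B) Take $t_0=0$, and let $s_0$ be the least power of two that is at least $\max\{S,196\,d\log z\}$, where $z=196(1+d)$.

We claim that $mL\le s$ and $kd\le s$ whenever $s\ge s_0$ and $t_0<t\le T$. The first inequality follows from $s\ge S\ge m$. For the second, note that

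$$kd\le49d\ell=49d\log\frac{es}{n(t)}+49d\log\Big(1+\frac t{Ks}\Big).$$

The last term is at most $s/2$, because $d\le m$ and $mL\le s$. Under (A), the other term is at most $s/2$ because $d\le n(t)\le s/1024$. Under (B), it is at most $49d\log s\le49d(\log z+s/z)\le s/2$. This proves the claim.

*Counting pulls.* Fix an optimal arm, and let $E_t$ be the event of Lemma 2 for its reward sequence. Call round $t$ *exceptional* if $t\le t_0$ or $E_t$ occurs. Fix an arm $i$ with $\Delta_i\ge\Delta$, and let $N_i^{\rm ex}$ count its pulls in exceptional rounds up to $T$.

Arm $i$ completes batch $s_0$ with fewer than $2s_0$ pulls. Since $s_0\ge n(T)$, every later pull results from a comparison of indices. If the round is not exceptional, the normalized index of arm $i$ must be at least $\kappa-3$. By the claim, its latest completed batch is then inflated.

Batch $s$ is the latest completed batch during at most $2s$ pulls of the arm, and only if $N_i(T)\ge s$. The event $\{N_i(T)\ge s\}$ is determined by the first $s-1$ rewards of arm $i$ and the rewards of the other arms. It is therefore independent of batch $s$. By Lemma 3, the expected number of pulls made under inflated batches $s\ge s_0$ is at most

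$$\sum_{s=1,2,4,\dots}\frac{2s}8\Pr\{N_i(T)\ge s\}\le\frac12\mathbb EN_i(T).$$

Rearranging gives

$$\mathbb EN_i(T)\le4s_0+2\,\mathbb EN_i^{\rm ex}.\tag{8}$$

Summing over arms yields $M_T\le4Ks_0+2t_0+2\sum_{t\le T}\Pr(E_t)$.

Since $\sum_{t\le T}\min\{1,x/t\}^2\le\min\{T,2x\}$, Lemma 2 bounds the last sum by the first three terms of (6). Also $KS\le C\{Kn(T)+\Lambda_T(Km)\}$, because $Km<T$. Taking the better of (A) and (B) proves (6).

For a sign-invariant set, Lemma 1(3) gives $d\le1/b$. Each round with $n(t)<d$ then contributes at least $1/e$ to the sum in (6), so this sum absorbs $D_T$. □

## 5 The Lower Bound and the Complete Class

The converse makes no consistency or invariance assumption on the policy. Its hard instances must be built inside a prescribed tail class, and this is where closure under $\preceq$ is used.

**Theorem 5 (Lower bound for every policy).** *Let $\mathcal Y$ be a tail class with numbers $b$ and $m$. For a policy $\pi$ and a horizon $T$, let $M^*$ be the supremum of $M_T(\pi,\nu,1)$ over instances with means in $\{0,1,2\}$ and noises in $32\mathcal Y$. Then*

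$$M^*\ge c\Big\{\min\{T,Kn_\pi(T)\}+\sum_{t=1}^Te^{-bn_\pi(t)}+\Lambda_T(Km)\Big\}.\tag{9}$$

*Proof.* We bound the three terms separately.

*Exploration.* Every tail class contains zero, so $M^*\ge R_T(\pi,\nu^\circ)$.

Now let a uniformly random arm pay 1 and all others pay 0. Until it finds this arm, the policy acts as on the all-zero instance. There, its $j$th distinct arm is tried only after at least $j-1$ rounds. Hence

$$M^*\ge\frac1K\sum_{j=1}^K\min\{T,j-1\}\ge\frac14\min\{T,K\}.$$

Together, these bounds give $6M^*\ge\min\{T,Kn_\pi(T)\}$.

*Hidden gains.* Take $Y\in\mathcal Y$ and a feasible $g$ with $a=\mathbb Eg(Y)>0$. Given $Y$, let $J$ be Bernoulli with mean $g(Y)$. Then $\mathbb E[Y\mid J]$ equals some $-v\le-1$ with probability $a$. Thus $Y^\circ=\mathbb E[Y\mid J]/v$ belongs to $\mathcal Y$ and equals $-1$ with probability $a$.

For $j\ge2$, modify $\nu^\circ$ by giving arm $j$ the reward $2+2Y^\circ$. Every other arm now has gap at least one. Consider a history of $t-1$ rounds in which arm $j$ paid only zeros. Its likelihood is $a^{N_j(t-1)}$ times its likelihood under $\nu^\circ$. Therefore

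$$M^*\ge\sum_{t=1}^T\mathbb E_{\nu^\circ}\big[a^{N_j(t-1)}\mathbf 1\{I_t\ne j\}\big]\ge\sum_{t=1}^T\mathbb E_{\nu^\circ}a^{N_j(t)}-\mathbb E_{\nu^\circ}N_j(T).$$

The subtracted term is at most $M^*$. Averaging over $j$ and applying Jensen's inequality gives $2M^*\ge\sum_ta^{n_\pi(t)}$. Now let $a\uparrow e^{-b}$.

*Estimation.* Take $Y\in\mathcal Y$ with $w=m(Y)>0$, and let $G$ be $Y/w$ clipped to $[-1,1]$. By continuity in the definition of $m(Y)$, we have $\mathbb E[YG]=1$. It follows that $\mathbb EG^2\le1/w$ and $\mathbb EY_-\ge1/2$.

Let $Y'$ have density $f=1+(G-\mathbb EG)/4\in[1/2,3/2]$ with respect to the law of $Y$. Then $\mathbb EY'=1/4$, and

$$\mathrm{KL}(Y,Y')=-\mathbb E\log f\le\mathbb E(f-1)^2\le\frac1{16w}.$$

We check that $Y'-1/4\preceq4Y$ using (3) and $f\le2$.

- For the right tail and $\tau\ge0$, $\mathbb E(Y'-\frac14-\tau)_+\le2\mathbb E(Y-\tau)_+\le\mathbb E(4Y-\tau)_+$.
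- For the left tail and $\tau\ge\frac12$, $\mathbb E(\frac14-Y'-\tau)_+\le2\mathbb E(-Y-\frac\tau2)_+\le\mathbb E(-4Y-\tau)_+$.
- For the left tail and $0\le\tau<\frac12$, $\mathbb E(\frac14-Y'-\tau)_+\le2\mathbb EY_-+\frac12\le4\mathbb EY_--\frac12\le\mathbb E(-4Y-\tau)_+$.

Let arm 1 pay 1 and let all other arms pay copies of $8Y$. Some arm $j\ge2$ has $\mathbb EN_j(T)\le M^*/(K-1)$. Form a second instance by giving this arm the reward $8Y'$, whose mean is 2. Both instances are admissible.

Let $P,P'$ be the two laws of the history. The chain rule gives $\mathrm{KL}(P,P')\le y$, where $y=M^*/(Kw)$. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). With $E=\{N_1(T)\le T/2\}$, it gives $2M^*\ge(T/4)e^{-y}$. Hence

$$\log\Big(1+\frac T{Kw}\Big)\le\log(1+8ye^y)\le9y .$$

This says $9M^*\ge\Lambda_T(Kw)$. Taking the supremum over $Y$ completes the proof. □

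Comparing (6) with (9) gives the main result.

**Theorem 6 (Complete class).** *Let $\pi$ be any policy and put $n=2048\,n_\pi$. For every $T\ge1$ and every sign-invariant tail class $\mathcal Z$,*

$$\mathcal M_{\mathrm{QT}_n}(T,\mathcal Z)\le C\,\mathcal M_\pi(T,2^{18}\mathcal Z).$$

*For every tail class, the same bound holds with $C$ replaced by $C\lambda_T/\log(1+\lambda_T)$.*

*Proof.* Apply Theorems 4 and 5 to $\mathcal Y=\kappa\mathcal Z$, noting that $32\kappa=2^{18}$. Since $M_T\le T$, the term $Kn(T)$ in (6) can be replaced by $\min\{T,Kn(T)\}$. Each of the first three terms of (6) is then at most a constant times its counterpart in (9). This settles the sign-invariant case.

In general, put $x=T/(Km)$. Since $x/\log(1+x)$ is increasing, (7) gives

$$D_T\le\frac{\min\{x,\lambda_T\}}{\log(1+x)}\Lambda_T(Km)\le\frac{\lambda_T}{\log(1+\lambda_T)}\Lambda_T(Km).$$

The cases $m=0$ and $m=\infty$ are immediate. □

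The extra factor reflects a second tradeoff, which only one-sided classes expose. A policy must decide how many catastrophic losses it will tolerate from an apparent leader. Let $\mathrm{QT}'_n$ be the policy with no trimming, that is, with $k=0$. It acts like $\mathrm{QT}_n$ on $\nu^\circ$, so the two policies have the same exploration profile.

**Proposition 7 (The one-sided factor is sharp).** *Let $K=2$, $n(t)=2048+\sqrt t$ and $A\ge1$. There is $c_A>0$ such that, for all sufficiently large $T$ and every policy $\pi$, some tail class $\mathcal Z$ satisfies*

$$\mathcal M_\pi(T,\mathcal Z)\ge c_A\frac{\log T}{\log\log T}\min\big\{\mathcal M_{\mathrm{QT}_n}(T,A\mathcal Z),\ \mathcal M_{\mathrm{QT}'_n}(T,A\mathcal Z)\big\}.$$

The proof is in Appendix B. Thus no family indexed by the exploration profile can improve the order of the factor in Theorem 6, whatever constant dilation is allowed.

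## 6 The Regret Frontier for General Tail Classes

For worst-case regret, the dilation of the class costs only a constant factor. Let $\mathcal Z$ be a tail class normalized so that $\mathbb E|Z|\le1$ for all its members. The scale-free worst-case regret is

$$\Phi_\pi(T,\mathcal Z)=\sup\{R_T(\pi,\nu)/\sigma:\ \sigma>0,\ |\mu_i|\le\sigma\text{ and }Z_i/\sigma\in\mathcal Z\text{ for all }i\}.$$

For real $s>0$, define the nonincreasing functions

$$H(s)=\inf\{x>0:b(\mathcal Z/x)\ge1/s\},\qquad V(s)=\inf\{x>0:m(\mathcal Z/x)\le s\}.$$

The first measures how much mean can stay hidden from $s$ samples. The second measures their estimation error. Put

$$F_T(s)=\min\{T,Ks\}+TH(s)+TV(T/K).$$

**Theorem 8 (General frontier).**

1. *Every policy satisfies $\Phi_\pi(T,\mathcal Z)\ge cF_T(n_\pi(T))$.*
2. *Suppose $n(t)/t^\rho$ is nonincreasing for some $\rho\in[0,1)$. If $\mathcal Z$ is sign-invariant, then*
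$$\Phi_{\mathrm{QT}_n}(T,\mathcal Z)\le\frac{C}{1-\rho}F_T(n(T)).$$
*For other classes, this holds with $V(T/(K\lambda_T))$ in place of $V(T/K)$.*

*In particular, for any $\pi$ and $T$, the constant schedule $n=2048\,n_\pi(T)$ gives $\Phi_{\mathrm{QT}_n}(T,\mathcal Z)\le C\Phi_\pi(T,\mathcal Z)$ for all normalized sign-invariant classes at once.*

*Proof.* For part 1, apply Theorem 5 to $\mathcal Z/x$ with $0<x\le16$. Its instances are admissible with $\sigma=32/x$, so $\Phi_\pi\ge xM^*/32$.

A feasible $g$ has $\mathbb Eg\le\mathbb EY_-=\mathbb E|Y|/2$. The normalization therefore gives $H(s)\le e/2$ for $s\ge1$. It also gives $V\le1$. We make three choices of $x$.

- With $x=16$, the first term of (9) gives $\Phi_\pi\ge c\min\{T,Kn_\pi(T)\}$.
- For $x<H(n_\pi(T))$, the second term of (9) is at least $T/e$.
- For $x<V(T/K)$, the third term of (9) is at least $T/2$.

Letting $x$ increase to these limits proves part 1.

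For part 2, take $\sigma=1$ and integrate (6) over $\Delta=\kappa x\in(0,2]$, using the class $\mathcal Z/x$. By Lemma 1(4),

$$e^{b(\mathcal Z/x)}\ge1+\frac x{sH(s)}\ \text{ for }x>H(s),\qquad m(\mathcal Z/x)\le\frac{sV(s)^2}{x^2}\ \text{ for }x>V(s).\tag{10}$$

For $s\ge2048$, the first inequality gives

$$\int_0^\infty e^{-sb(\mathcal Z/x)/1024}dx\le H(s)+\frac{sH(s)}{s/1024-1}\le CH(s).$$

With $V=V(T/K)$, the second gives

$$\int_0^\infty\Lambda_T(Km(\mathcal Z/x))\,dx\le TV+TV\int_0^\infty\frac{\log(1+y^2)}{y^2}dy\le CTV .$$

If $H(s)$ or $V$ is zero, the corresponding integrand vanishes. So, for a sign-invariant class and any schedule,

$$\Phi_{\mathrm{QT}_n}(T,\mathcal Z)\le C\Big\{Kn(T)+\sum_{t=1}^TH(n(t))+TV(T/K)\Big\}.\tag{11}$$

For other classes, (7) gives $D_T\le2\Lambda_T(K\lambda_Tm)$. This replaces $K$ by $K\lambda_T$ in the last term.

Since $1+2y\ge e^y$ on $[0,1]$, (10) also implies

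$$H(n(t))\le\frac{2n(T)}{n(t)}H(n(T))\le2(T/t)^\rho H(n(T)).$$

The sum in (11) is thus at most $2TH(n(T))/(1-\rho)$. Together with $\Phi\le2T$, this proves part 2. The last claim follows by taking $\rho=0$. □

The function $H$ is easy to evaluate. Let $\psi$ be convex and increasing, with $\psi(0)=0$ and $\psi(1)=1$. For the class $\{\mathbb E\psi(|Z|)\le1\}$ and $s\ge1$,

$$\frac{\psi^{-1}(s)}{4s}\le H(s)\le\frac{e\,\psi^{-1}(s)}s.\tag{12}$$

For the upper bound, suppose $b(\mathcal Z/x)<1/s$. Then some $g$ that is feasible for a member $Z/x$ has mean $a>e^{-1/s}$. Feasibility, Jensen's inequality and concavity of $\psi^{-1}$ give

$$x/e<xa\le\mathbb E[Z_+(1-g)]\le(1-a)\psi^{-1}\Big(\frac1{1-a}\Big)\le\frac{\psi^{-1}(s)}s .$$

This step uses only the right tail. For the lower bound, take $x\le\psi^{-1}(s)/(4s)$ and the centered two-point law $Z$ with mass $1-1/(2s)$ at $-x$. It satisfies $\mathbb E\psi(|Z|)\le\psi(x)+\psi(2sx)/(2s)\le1$ and $b(Z/x)<1/s$. The same argument covers $\{|Z|\le1\}$, with $\psi^{-1}\equiv1$.

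**Corollary 9 (Moment classes).** *Fix $\rho\in(0,1)$ and let $n(t)=2048+2^{-13}(t/K)^\rho$. Let $p\in(1,\infty]$ and $\gamma=1-1/p$. If $\|X_i\|_p\le\sigma$ for all $i$, then for every $T$,*

$$R_T(\mathrm{QT}_n,\nu)\le C\sigma\big\{K^{1-\rho}T^\rho+K^{\rho\gamma}T^{1-\rho\gamma}\big\}.\tag{13}$$

*On every fixed instance with finite means,*

$$\limsup_{T\to\infty}\frac{R_T(\mathrm{QT}_n,\nu)}{T^\rho}\le K^{-\rho}\sum_i\Delta_i.\tag{14}$$

*Conversely, for every policy and every $p$ and $T$, the supremum of $R_T/\sigma$ over $\sigma>0$ and instances with $\max_i\|X_i\|_p\le\sigma$ is at least*

$$c\big\{\min\{T,Kn_\pi(T)\}+Tn_\pi(T)^{-\gamma}\big\}.$$

*Proof.* For the centered unit ball of $L^p$, (12) gives $s^{-\gamma}/4\le H(s)\le es^{-\gamma}$. The raw-moment normalization differs from that of $\Phi$ by at most a factor of two. The converse therefore follows from Theorem 8(1).

For $p\le2$ we have $\min(y^2/w,|y|)\le|y|^pw^{1-p}$. For larger $p$ we use the second moment. Hence $V(s)\le s^{-\min\{\gamma,1/2\}}$.

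If $T<K$, then (13) follows from $R_T\le2\sigma T$. Otherwise put $\alpha=\min\{\rho\gamma,1/2\}$. The last two terms of (11) are at most $CT(K/T)^\alpha$. If $\alpha=\rho\gamma$, this is the second term of (13). If not, then $\rho>1/2$ and $\sqrt{KT}\le K^{1-\rho}T^\rho$.

For (14), use (8) with choice (B) and with $\Delta$ the smallest positive gap. Lemma 1 gives $b>0$ and $d\le m<\infty$. Thus $s_0\le2048\,n(T)$ for large $T$. By Lemma 2, the expected number of exceptional rounds is $O(1+\sum_{t\le T}t^{2\rho-2})=o(T^\rho)$. Each suboptimal arm therefore has $\mathbb EN_i(T)\le(T/K)^\rho+o(T^\rho)$. □

With $\sigma=u^{1/p}$, Corollary 9 improves (1) and keeps the fixed-instance constant of ForceMoM. For $T\ge K$, the converse matches (13) for every policy whose profile is of order $(T/K)^\rho$.

For other tails the gain is polynomial. Take $\rho=1/2$ and $T\ge K$. On bounded rewards, (1) gives the power $T^{3/4}$, while (13) gives $\sqrt{KT}$. Now suppose that only the losses are heavy, as in the class $\{Z\le1,\ \|Z\|_p\le1\}$ with $p\le2$. Then $H(s)\le e/s$, and Theorem 8 gives regret $O(\sigma(K\lambda_T)^\gamma T^{1-\gamma})$ for the same policy. The power in (1) is $T^{1-\gamma/2}$.

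## 7 Related Work and Discussion

**Unrestricted adaptation.** Hadiji and Stoltz (2023) found the tradeoff between the two regret rates for an unknown bounded range. Genalti and Metelli (2025) carried their lower bound to heavy tails. The closest works to ours are Dewasurendra (2026) and Genalti and Metelli (2026), which combine scheduled exploration with median-of-means. The latter also proves that no policy is optimal at all moment orders. We take forced exploration and the rare-gain alternative from this line of work. Gupta et al. (2026) combine forced exploration with empirical likelihood and study regret tails under an exploration budget. We know of no earlier result that compares one family with all policies over all tail classes at finite horizons.

**Adaptation under assumptions.** Known-parameter rates can be nearly recovered under a tail-sign condition (Huang et al., 2022; Genalti et al., 2024) or under symmetry of the laws (Tamás et al., 2024). Do and Nguyen (2026) characterize such adaptation through the mean hidden in rare events, and they allow merely integrable rewards. Their policy receives constants that limit this hidden mean. Our number $b$ measures the same obstruction, but we place no limit on it.

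**Tools.** Optimism through a quantile of block means, proved with Feige's inequality, appears in Cassel and Rosenberg (2026). We add the maximum over block counts, the trimmed floor and the analysis for arbitrary integrable laws. The level $\log(t/(Ks))$ comes from MOSS and its anytime form (Audibert and Bubeck, 2009; Degenne and Perchet, 2016). The count $M_T$ is a form of lenient regret (Merlis and Mannor, 2021), and $e^{-b}$ is a buffered probability of exceedance (Mafusalov and Uryasev, 2018). Dang et al. (2023) prove law-by-law lower bounds for mean estimation by removing or reweighting mass, much as in Theorem 5. Proposition 7 is related to the limits on estimators that work at many confidence levels (Devroye et al., 2016).

**Scope.** The numerical constants are large and have not been optimized. Theorem 6 compares risks on classes that differ by a constant dilation. Theorem 8 needs no dilation, but its anytime form assumes a regular schedule. Both compare worst cases over a class, so they do not capture the benefit of special structure among the means.

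## 8 Conclusion

On sign-invariant tail classes, a policy's behavior on one noiseless instance determines, up to constants, the best risk available to it at every accuracy and horizon. One index attains that risk without any tail parameter. The known frontier for heavy-tailed bandits is a special case, and it holds with no slowly varying factor. On one-sided classes the same description is accurate to a factor of order $\log T/\log\log T$, and no better.

## References

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. In *COLT*.

Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11):7711–7717.

Cassel, A. and Rosenberg, A. (2026). Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107.

Dang, T., Lee, J. C. H., Song, M., and Valiant, P. (2023). Optimality in mean estimation: Beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. arXiv:2311.12784.

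Degenne, R. and Perchet, V. (2016). Anytime optimal algorithms in stochastic multi-armed bandits. In *ICML*.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics*, 44(6):2695–2725.

Dewasurendra, P. (2026). A sharp adaptation frontier for heavy-tailed bandits with unknown moments. Manuscript.

Do, N. T. and Nguyen, D. H. (2026). Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140.

Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, 35(4):964–984.

Genalti, G., Marsigli, L., Gatti, N., and Metelli, A. M. (2024). $(\epsilon,u)$-adaptive regret minimization in heavy-tailed bandits. In *COLT*.

Genalti, G. and Metelli, A. M. (2025). A regret lower bound for $u$-adaptive heavy-tailed bandits. Technical report, Politecnico di Milano.

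Genalti, G. and Metelli, A. M. (2026). Parameter-free heavy-tailed bandits. arXiv:2607.29460.

Gupta, P., Sethi, A., and Agrawal, S. (2026). Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055.

Hadiji, H. and Stoltz, G. (2023). Adaptation to the range in $K$-armed bandits. *Journal of Machine Learning Research*, 24(13):1–33.

Huang, J., Dai, Y., and Huang, L. (2022). Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. In *ICML*.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Mafusalov, A. and Uryasev, S. (2018). Buffered probability of exceedance: Mathematical properties and optimization. *SIAM Journal on Optimization*, 28(2):1077–1103.

Merlis, N. and Mannor, S. (2021). Lenient regret for multi-armed bandits. In *AAAI*.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

Tamás, A., Szentpéteri, S., and Csáji, B. C. (2024). Data-driven upper confidence bounds with near-optimal regret for heavy-tailed bandits. arXiv:2406.05710.

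Wei, L. and Srivastava, V. (2021). Minimax policy for heavy-tailed bandits. *IEEE Control Systems Letters*, 5(4):1423–1428.

## A Proof of Lemma 1

Since $\mathbb EY=0$, a function $g$ is feasible exactly when

$$\mathbb E[(Y+1)(1-g)]\ge1.\tag{15}$$

*Part 1.* The variable $Y+1$ is integrable, so (15) keeps $\mathbb E(1-g)$ bounded away from zero. Hence $b(Y)>0$. Dominated convergence gives $m(Y)<\infty$.

*Part 2.* The function $\mathbf 1\{Y\le-1\}$ is feasible, which proves the first claim. For the second, suppose $\mathbb E(Y-h)_+>1$ for some $h\ge0$. Put $\beta=\Pr\{Y>h\}$ and

$$A=\mathbb E[(Y+1)\mathbf 1\{Y>h\}]>1+(h+1)\beta.$$

By (15), the function $1-\mathbf 1\{Y>h\}/A$ is feasible. Its mean is $1-\beta/A>h/(h+1)$. Thus $e^{-b(Y)}>h/(h+1)$, which forces $h<1/b(Y)$.

*Part 3.* Use $(-y-w)_+\le\min(y^2/w,|y|)$, and apply part 2 to $-Y$.

*Part 4.* Replacing $(Y,w)$ by $(Y/\lambda,w/\lambda^2)$ does not increase $\min(Y^2/w,|Y|)$. This gives the bound on $m$.

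Let $g$ be feasible for $Y/\lambda$, with mean $a>0$. Then $\mathbb E[Yg]\le-\lambda a$, so

$$A=\mathbb E[(Y+1)(1-g)]\ge1-a+\lambda a\ge1.$$

By (15), the function $1-(1-g)/A$ is feasible for $Y$. Its mean is at least $\lambda a/(1-a+\lambda a)$. Hence $1/a\ge1+\lambda(e^{b(Y)}-1)\ge1+\lambda b(Y)$.

*Part 5.* Since $w\ge m(Y)$, we have $\mathbb E[Y^2\mathbf 1\{|Y|\le w\}]\le w$ and $\mathbb E[|Y|\mathbf 1\{|Y|>w\}]\le1$. Split each summand at $|Y|=w$ and center both parts. The average of the first parts has variance at most 1. The average of the second parts has $L^1$ norm at most 2. Therefore $\mathbb E(\bar Y_w)_+=\frac12\mathbb E|\bar Y_w|\le3/2$. □

## B Proof of Proposition 7

We first record a bound for $\mathrm{QT}'_n$. Suppose that every normalized noise $Y$ satisfies $m(Y)\le m$ and $Y\ge-m$, for some $m>0$. Then $W_0$ is at least the mean of the batch clipped to $[-m,m]$. The Bernstein step in Lemma 2 gives $\Pr\{W_0<-3\}\le e^{-s/(2m)}$, so (5) and Lemma 2 remain valid. In the proof of Theorem 4, the condition $kd\le s$ is now automatic. We may therefore take $t_0=0$ with the value of $s_0$ from choice (A). Hence $\mathrm{QT}'_n$ satisfies (6) with this $m$ and without $D_T$.

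Put

$$\varepsilon=\frac1{6\kappa A},\qquad\beta=\frac{\log T}{4T\log(1/\varepsilon)}.$$

Arm 2 always pays 0. Arm 1 pays $2-3J/\beta$, where $J$ is Bernoulli. In instance $\nu_1$ the mean of $J$ is $\varepsilon\beta$, so arm 2 has gap at least 1. In instance $\nu_2$ the mean of $J$ is $\beta$, so arm 1 has gap 1. Let $\mathcal Z_j$ consist of all laws that are $\preceq$ the noise of arm 1 in $\nu_j$.

Every $Y\in\kappa A\mathcal Z_1$ has $\mathbb E|Y|\le6\varepsilon\kappa A=1$. This class therefore has $m=d=0$ and $b\ge\log2$. Theorem 4 gives

$$\mathcal M_{\mathrm{QT}_n}(T,A\mathcal Z_1)\le C\sqrt T.\tag{16}$$

Put $D=3\kappa A$. Every $Y\in\kappa A\mathcal Z_2$ lies in $[-D/\beta,D]$ and has $\mathbb EY^2\le D^2/\beta$. By (15), this class has $b\ge1/(D+1)$. The first paragraph, with $m=D^2/\beta$, gives for large $T$

$$\mathcal M_{\mathrm{QT}'_n}(T,A\mathcal Z_2)\le C_A\Big\{\sqrt T+\frac{\log(1+\beta T)}\beta\Big\}\le C'_A\frac{T\log\log T}{\log T}.\tag{17}$$

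Now take any policy $\pi$. If $M_T(\pi,\nu_2,1)>T/8$, then (17) proves the claim with $\mathcal Z=\mathcal Z_2$.

Otherwise the event $E=\{N_2(T)>T/2\}$ has probability at least $3/4$ under $\nu_2$. The history laws satisfy $\mathrm{KL}(P_{\nu_2},P_{\nu_1})\le T\beta\log(1/\varepsilon)=\frac14\log T$. Data processing gives

$$\frac34\log\frac1{P_{\nu_1}(E)}-\log2\le\frac14\log T .$$

Thus $P_{\nu_1}(E)\ge cT^{-1/3}$, and so $M_T(\pi,\nu_1,1)\ge cT^{2/3}$. By (16), the claim holds with $\mathcal Z=\mathcal Z_1$. □
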